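# A Polynomial-time Attacker Identification Algorithm for Linear Consensus with Designed Weights and Quantized Initial States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ agents that run a linear consensus iteration while an attacker adds arbitrary signals to the states of $f$ of them. For generic weights, an agent can identify the attackers if $2f+1$ disjoint paths reach it from each non-neighbor, but the known exact methods search through the sets of $f$ agents. We remove this search for synchronous, static networks with known weights and with integer initial states in a known range. Given any digraph and any positive stochastic weights on it, we construct arbitrarily close stochastic weights in expected polynomial time. With these weights, every agent that meets the path condition computes in polynomial time, from exact rational observations of its neighbors: (i) all initial states, after at most $n^2$ steps; (ii) every attack signal, with the same delay, and hence reputations with neither false positives nor false negatives. Under exponentially small noise, there are still no false positives, and every attack above a prescribed tolerance is identified. The path condition is necessary for (i). If the weights are given instead of designed, finding an attack that explains the observations is NP-hard.

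## 1 Introduction

In a linear consensus iteration, each agent repeatedly replaces its state by a weighted average of its neighbors' states. One attacked agent can steer this iteration to any value. A regular agent would therefore like to know who has been attacked, and what the consensus value would have been without the attack.

**Reputation systems.** Trimming rules [7] discard extreme values without answering either question. Ramos, Silvestre and Silvestre [1] point out that earlier methods for isolating attackers take exponential time. They propose a polynomial-time rule, RepC, that scores neighbors from their states alone. Their analysis assumes that the attacked states converge, and they leave the question of false negatives open. A recent reputation rule treats vector states [9].

Other approaches send more than the state. Two-hop reports let agents check each other's updates [8], and relaying along disjoint paths delivers the initial values by majority [10]. We keep the information pattern of [1], in which an agent sees only its neighbors' states.

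**Attack identification.** For this pattern, the limits with unrestricted computation are known. Sundaram and Hadjicostis [2] and Pasqualetti, Bicchi and Bullo [3] showed that connectivity $2f+1$ is necessary against $f$ attackers, and sufficient for generic weights. Their exact procedures examine up to $\binom nf$ candidate sets. The faster procedure in [3] requires weakly coupled subnetworks and attacks above a threshold.

Identification is NP-hard for general linear systems [4, Corollary 4.2], and convex relaxations are exact only under additional conditions [6]. The polynomial-time cases in [5] concern sensor attacks, which do not propagate through the dynamics. To our knowledge, no choice of consensus weights was known to permit polynomial-time identification on all $(2f+1)$-connected graphs, even with a known initial state.

**Codes on networks.** The closest idea is the network Reed–Solomon code of Yao, Jaggi and Chen [11]. They choose coding coefficients so that link errors have Vandermonde signatures and can be located efficiently. Their setting is an acyclic, delay-free network that carries finite-field packets from a source to a receiver. A consensus network has cycles, positive real weights, an unknown value at every node, many observers, and an attack that need never stop.

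To deal with these features we use the GM-MDS theorem [12–14], Padé approximation and $p$-adic lifting [15]. To deal with noise we use lattice rounding, in the manner of Frank and Tardos [16].

**Main contributions:** (i) for quantized initial states, an arbitrarily small change of the weights makes exact identification and exact recovery of the initial states polynomial-time tasks, for any number of attackers that the graph permits; (ii) one time-invariant stochastic matrix serves all agents, each up to its own optimal threshold; (iii) polynomially many bits of precision suffice, even against unbounded real attacks; (iv) without the freedom to change the weights, the problem is NP-hard. Unlike RepC, our method requires the agents to know the weight matrix.

### 1.1 Preliminaries and Terminology

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a digraph with $\mathcal V=\{1,\dots,n\}$. Agent $i$ reads the agents in $\mathcal N_i=\{i\}\cup\{j:(j,i)\in\mathcal E\}$. For $J\subseteq\mathcal V$, let $\Gamma(J)=\{i:\mathcal N_i\cap J\ne\emptyset\}$, which contains $J$.

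An agent with $\mathcal N_v=\mathcal V$ sees the whole state and has nothing to decode. We call every other agent $v$ an *observer*, and define
$$\kappa_v=\min\{|\Gamma(J)|-|J| : \emptyset\ne J\subseteq\mathcal V\setminus\mathcal N_v\}.$$
By Menger's theorem, $\kappa_v$ is the largest number such that every $j\notin\mathcal N_v$ has that many internally disjoint paths to $v$. It can be computed by maximum flow. It is smaller than $|\mathcal N_v|$, and at least the connectivity of $\mathcal G$.

A matrix $M$ is *compatible* if $M_{ij}=0$ for $j\notin\mathcal N_i$. An *averaging matrix* is a rational compatible matrix $W$ with unit row sums and $W_{ij}>0$ for all $j\in\mathcal N_i$. We write $M_{RS}$ for the submatrix with rows $R$ and columns $S$, and $M_S$ when all rows are kept.

Sizes and running times are measured in bits. For a prime $p$, $\operatorname{ord}_p$ is the exponent of $p$ in a rational number. Congruences are entrywise, between rationals with $\operatorname{ord}_p\ge0$. For formal Laurent series in $1/z$, the symbol $O(z^m)$ denotes a series with no power above $z^m$.

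We use four known results.

**(F1) GM-MDS theorem** ([13], [14, Theorem 2]). Let $m\le n$, and let $S_1,\dots,S_m\subseteq\{1,\dots,n\}$ satisfy $|\Omega|+|\bigcap_{i\in\Omega}S_i|\le m$ for every nonempty $\Omega\subseteq\{1,\dots,m\}$. Over any finite field with at least $n+m-1$ elements, there are distinct $\alpha_1,\dots,\alpha_n$ and linearly independent polynomials $g_1,\dots,g_m$ of degree less than $m$ such that $g_i(\alpha_j)=0$ for $j\in S_i$.

**(F2) Reed–Solomon decoding** [18]. Let $H=(\alpha_j^t)_{0\le t<d,\,1\le j\le n}$, with distinct nonzero $\alpha_j\in\mathbb F_p$. Suppose that $\xi\in\mathbb F_p^n$ has fewer than $d/2$ nonzero entries outside one known position. Then $\xi$ is computable from $H\xi$ in time polynomial in $n$ and $\log p$.

**(F3) Rational reconstruction** [19]. A fraction with numerator and denominator at most $C$ in absolute value is computable in polynomial time from its residue modulo any integer that exceeds $2C^2$ and is coprime to the denominator. An element of $\mathbb Q(z)$ with numerator and denominator of degree at most $T$ is computable in polynomial time from its values at $2T+1$ rational points that are not poles.

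**(F4) Simultaneous approximation** [17, Proposition 1.39]. Given $y\in\mathbb Q^N$ and a rational $\varepsilon\in(0,1)$, one can find in polynomial time an integer $1\le t\le2^{N^2}\varepsilon^{-N}$ and a vector $g\in\mathbb Z^N$ with $\|ty-g\|_\infty\le\varepsilon$.

## 2 Consensus with Exact Reputations

The agents synchronously run
$$x^{(k+1)}=Wx^{(k)}, \tag{1}$$
where $W$ is a fixed averaging matrix. If $\mathcal G$ is strongly connected, all states converge to $x^\infty=\pi^\top x^{(0)}$, where $\pi$ is the stationary distribution of $W$. We make two assumptions:

- The initial state of each regular agent lies in $\{0,\dots,Q-1\}$, for a known $Q\ge2$.
- Each observer knows $W$ and the decoder parameters produced with it.

Up to a change of units, the first assumption says that the initial values are fixed-point numbers of known length. All costs below are polynomial in $\log Q$.

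### 2.1 Attacker model

As in [1], the attacked dynamics are
$$x^{(k+1)}=Wx^{(k)}+\Delta^{(k)}, \tag{2}$$
where each $\Delta^{(k)}\in\mathbb R^n$ is supported on an unknown set $\mathcal A$. Thus an attacked agent shows the same state to all agents that read it. The attacker may know all states and parameters, and its signals are unrestricted. We also allow $\Delta^{(0)}\ne0$ and arbitrary initial states on $\mathcal A$. Observer $v$ sees $y^{(k)}=(x_j^{(k)})_{j\in\mathcal N_v}$.

The classical cut argument [2, 10] limits what an observer can learn.

**Proposition 1.** *Let $\kappa_v\le2f$. Consider any deterministic protocol in which each agent broadcasts functions of its initial state and of the messages it has received. There are two executions that $v$ cannot distinguish, whose initial states lie in $\{0,1\}^n$ and have different averages. In each of them, $v$ is regular and at most $f$ agents are attacked.*

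*Proof.* Let $J$ attain $\kappa_v$. Split $\Gamma(J)\setminus J$ into sets $C_0,C_1$ of size at most $f$. In execution $i\in\{0,1\}$, one fixed agent of $J$ starts at $i$ and all other agents start at $0$. The attacked set is $C_i$, and each of its agents broadcasts what it broadcasts, as a regular agent, in execution $1-i$.

This defines both executions by induction on time. Agents outside $\Gamma(J)$ read only agents outside $J$. By the same induction, they have identical views in the two executions. Finally, $v\notin\Gamma(J)$. ∎

### 2.2 Exact reputations (ExactRep)

Our main result reaches this limit in polynomial time, without adding any message to (1).

**Theorem 1.** *Let a digraph $\mathcal G$, an averaging matrix $\overline W$, a rational $\delta>0$ and an integer $Q\ge2$ be given, with total size $L$. A zero-error randomized algorithm constructs, in expected time polynomial in $L$, decoder parameters and an averaging matrix $W$ with $\max_{i,j}|W_{ij}-\overline W_{ij}|\le\delta$, such that the following holds.*

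*Suppose that the regular initial states lie in $\{0,\dots,Q-1\}$. Let $v$ be any observer with $2|\mathcal A|<\kappa_v$, and let $k\ge T_v:=(\kappa_v+1)n$.*

*(a) If $y^{(0)},\dots,y^{(k)}$ are rational, then $v$ computes $x^{(0)}$ and $\Delta^{(0)},\dots,\Delta^{(k-T_v)}$ exactly.*

*(b) For every integer $b\ge2$ there is an $\eta\ge2^{-\operatorname{poly}(L,k,b)}$, independent of the attack, with the following property. Suppose that every update in (2) has an additional error of at most $\eta$, and that $v$ has rational readings of its neighbors' states with error at most $\eta$. Then $v$ computes estimates of $x^{(0)},\Delta^{(0)},\dots,\Delta^{(k-T_v)}$ that are exact outside $\mathcal A$ and have error at most $2^{-b}$ on $\mathcal A$.*

*Both decoders are deterministic. They run in time polynomial in $L$, in the size of the observations and, for (b), in $b$. The degrees of all these polynomials are absolute constants.*

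We first give each observer its own weights, under which attacks appear to it as errors in a Reed–Solomon code. These weights may be negative, and they differ between observers. We then find one positive matrix that imitates each of them modulo a power of a different prime. Finally, the decoder replaces the unending attack by a rational function of $z$, which it evaluates at points where the code is visible.

#### 2.2.1 Design of the weights

Fix an observer $v$ with $\kappa_v\ge1$, and write
$$d=\kappa_v,\qquad T=T_v,\qquad B=\mathcal N_v,\qquad F=\mathcal V\setminus B.$$
The first lemma rests on the fact that the definition of $\kappa_v$ supplies the hypothesis of (F1).

**Lemma 1.** *In expected polynomial time one can find distinct $\alpha_1,\dots,\alpha_n\in\{1,\dots,4n^2\}$ and a compatible integer matrix $M$ such that, for $H=(\alpha_j^t)_{0\le t<d,\,j\in\mathcal V}$,*
$$H_BM_{BF}+H_FM_{FF}=0,\qquad \det M=\det M_{FF}\ne0. \tag{3}$$

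*Proof.* Put $m=n-d$. Take the sets $S_j=\mathcal V\setminus\Gamma(\{j\})$ for $j\in F$, together with $|B|-d$ extra sets equal to $F$. There are $m$ sets in total.

Consider a nonempty subfamily with index set $J\subseteq F$ and $s$ extra sets.

- If $s=0$, its intersection has size $n-|\Gamma(J)|\le m-|J|$.
- If $s\ge1$, its intersection lies in $F\setminus J$, and $|J|+s+|F\setminus J|\le m$.

Hence (F1) applies.

Write $g_i(X)=h_i(X)\prod_{j\in S_i}(X-\alpha_j)$, with $\deg h_i<m-|S_i|$. Regard the $\alpha_j$ and the coefficients of the $h_i$ as variables. The determinant of the coefficient matrix of the $g_i$ is an integer polynomial of degree at most $m^2$. By (F1), it is nonzero over a finite field, and hence over $\mathbb Z$. Its product with $\prod_{i<j}(\alpha_i-\alpha_j)$ has degree at most $2n^2$.

By the Schwartz–Zippel lemma, uniform random values in $\{1,\dots,4n^2\}$ make this product nonzero with probability at least $1/2$. Sample until this happens.

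Define $w_i\in\mathbb Q^n$ by
$$(w_i)_j=g_i(\alpha_j)\Big/\prod_{l\ne j}(\alpha_j-\alpha_l).$$
For $t<d$, the sum $\sum_j\alpha_j^t(w_i)_j$ is the coefficient of $X^{n-1}$ in the Lagrange interpolant of $X^tg_i$. It vanishes because $\deg(X^tg_i)\le n-2$. So the $m$ independent vectors $w_i$ form a basis of $\ker H$.

The vectors of $\ker H$ supported on $B$ form a space of dimension $|B|-d$, so the extra vectors span this space. Consequently, no nontrivial combination of the $w_j$ with $j\in F$ vanishes on $F$.

For $j\in F$, let column $j$ of $M$ be $w_j$ with its denominators cleared. This column is supported on $\Gamma(\{j\})$. For $j\in B$, let column $j$ be the $j$th unit vector. Then $M$ is compatible and satisfies (3). ∎

Choose a prime $p=p_v$ larger than $Q$, $4n^2$, $|\det M|$ and the absolute values of all entries of $\operatorname{adj}M$. Use different primes for different observers. Sampling from disjoint intervals of the form $[C,2C]$ and testing primality finds such primes in expected polynomial time. Put
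$$D=\operatorname{diag}(p,p^2,\dots,p^n),\quad u=M^{-1}D\mathbf 1,\quad U=\operatorname{diag}(u),\quad W^{[v]}=D^{-1}MU.$$
The matrix $W^{[v]}$ is compatible, and $W^{[v]}\mathbf 1=D^{-1}Mu=\mathbf 1$.

We have $(\det M)u_j=\sum_i(\operatorname{adj}M)_{ji}\,p^i$. Some coefficient in this sum is nonzero, and no nonzero coefficient is divisible by $p$. Therefore
$$1\le\operatorname{ord}_p u_j\le n. \tag{4}$$

**Lemma 2.** *In polynomial time one can find an averaging matrix $W$, within $\delta$ of $\overline W$ in every entry, such that $\operatorname{ord}_{p_v}(W_{ij}-W^{[v]}_{ij})\ge n$ for all $i,j$ and all observers $v$ with $\kappa_v\ge1$.*

*Proof.* We may assume that $\delta$ is smaller than every positive entry of $\overline W$. Put $P=\prod_vp_v^n$, and take the least $s\ge0$ with $P/2^s\le\delta/n$.

For $j\in\mathcal N_i\setminus\{i\}$, set $W_{ij}=\omega/(2^sP)$, where the integer $\omega$ satisfies
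$$\omega\equiv2^sP\,W^{[v]}_{ij}\pmod{p_v^{2n}}\qquad\text{for all }v.$$
Each right side has $\operatorname{ord}_{p_v}\ge0$. By the Chinese remainder theorem, these conditions define one residue class modulo $P^2$. Choose $\omega$ in this class within $P^2$ of $2^sP\,\overline W_{ij}$. Then $|W_{ij}-\overline W_{ij}|\le\delta/n$, and the valuation bounds hold for this entry.

Choose the diagonal so that the rows sum to one. The matrices $\overline W$ and $W^{[v]}$ also have unit row sums. Hence the diagonal entries are within $\delta$ of those of $\overline W$, and they satisfy the valuation bounds. Positivity follows from the choice of $\delta$. ∎

This is the matrix of Theorem 1. For the fixed observer $v$, define the $d\times n$ matrix
$$K(z)=H_BD_{BB}\,\big[\,I\ \big|\ W_{BF}(zI-W_{FF})^{-1}\big],$$
whose two column blocks are indexed by $B$ and $F$.

**Lemma 3.** *For every $\zeta\in p^n\mathbb Z$, the matrix $\zeta I-W_{FF}$ is invertible and*
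$$K(\zeta)D^{-1}\equiv H\pmod p.$$
*In particular, any $d$ columns of $K(\zeta)$ are linearly independent.*

*Proof.* Let $M'=D(W-\zeta I)U^{-1}$. Then
$$M'-M=D\,(W-W^{[v]}-\zeta I)\,U^{-1}.$$
By Lemma 2 and (4), every entry on the right has $\operatorname{ord}_p\ge1+n-n=1$. Hence $M'\equiv M\pmod p$.

Since $p\nmid\det M_{FF}$, the block $M'_{FF}$ is invertible, and its inverse is congruent to $M_{FF}^{-1}$. The factors of $U$ cancel in $M'_{BF}(M'_{FF})^{-1}$, so (3) gives
$$K(\zeta)D^{-1}=\big[H_B\ \big|\ -H_BM'_{BF}(M'_{FF})^{-1}\big]\equiv\big[H_B\ \big|\ H_F\big]\pmod p.$$
The $\alpha_j$ are distinct modulo $p$, so any $d$ columns of $H$ are independent modulo $p$. ∎

#### 2.2.2 The decoder

Define the formal series
$$X(z)=\sum_{k\ge0}x^{(k)}z^{-k-1},\qquad Y(z)=\sum_{k\ge0}y^{(k)}z^{-k-1},\qquad e(z)=x^{(0)}+\sum_{k\ge0}\Delta^{(k)}z^{-k-1}.$$
Equation (2) reads $(zI-W)X=e$. The columns of $K(z)(zI-W)$ indexed by $F$ vanish. Therefore
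$$\sigma(z):=H_BD_{BB}\big(zI-W_{BB}-W_{BF}(zI-W_{FF})^{-1}W_{FB}\big)Y(z)=K(z)e(z). \tag{5}$$
We have $\sigma=\sum_{k\ge0}\sigma_kz^{-k}$, and $\sigma_k$ can be computed from $y^{(0)},\dots,y^{(k)}$.

Given rational $y^{(0)},\dots,y^{(T)}$, one pass of ExactRep has four steps.

1. **Residual:** compute $\sigma_0,\dots,\sigma_T$.
2. **Padé approximation:** find a nonzero $q\in\mathbb Q[z]$ of degree at most $dn$ such that the coefficients of $z^{-1},\dots,z^{-n}$ in $q\sigma$ vanish. Let $a\in\mathbb Q[z]^d$ be the polynomial part of $q\sigma$.
3. **Decoding:** choose $2T+1$ points $\zeta\in\{0,p^n,\dots,3Tp^n\}$ with $q(\zeta)\ne0$. At each of them, compute a vector $\hat e(\zeta)$ from $a(\zeta)/q(\zeta)$, as in Lemma 5.
4. **Interpolation:** recover $\hat e(z)$ by (F3). Output the coefficients of $z^0$ and $z^{-1}$ in its expansion in $1/z$.

Step 2 solves $dn$ homogeneous equations in $dn+1$ unknowns, so a solution exists. It uses only $\sigma_0,\dots,\sigma_T$, and it gives $\deg a\le dn$ and
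$$a-q\sigma=O(z^{-n-1}). \tag{6}$$

The next lemma shows that the approximation $a/q$ is exactly explained by an attack on the same set $\mathcal A$. Let $\bar x$ be $x^{(0)}$ with its entries in $\mathcal A$ replaced by zero.

**Lemma 4.** *If $2|\mathcal A|<d$, there is a vector $\hat e\in\mathbb Q(z)^n$ such that:*

*(i) $K\hat e=a/q$, and $\hat e-\bar x$ is supported on $\mathcal A$;*

*(ii) its entries have numerators and denominators of degree at most $T$;*

*(iii) $\hat e=x^{(0)}+\Delta^{(0)}z^{-1}+O(z^{-2})$.*

*Proof.* Let $\chi=\det(zI-W_{FF})$. A square submatrix of $K$ has the form $E_0+E_1(zI-W_{FF})^{-1}E_2$, with constant matrices $E_i$. By the Schur complement formula, $\chi$ times its determinant equals
$$\det\begin{bmatrix}zI-W_{FF}&E_2\\-E_1&E_0\end{bmatrix}.$$
Hence
$$\chi\text{ times any minor of }K\text{ is a polynomial of degree at most }n-1. \tag{7}$$
This includes the empty minor, which equals $1$.

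Put $r=|\mathcal A|$ and $w=a-qK\bar x$. By Lemma 3, $K_{\mathcal A}$ has rank $r$ over $\mathbb Q(z)$. Let $\mu$ be any $(r+1)\times(r+1)$ minor of $[K_{\mathcal A}\mid w]$. We show that $\mu=0$.

First, $\chi\mu$ is a polynomial. Indeed, $\mu$ is linear in the last column. The contribution of $a$ is a polynomial combination of $r\times r$ minors of $K$. The contribution of $qK\bar x$ is $q$ times an integer combination of $(r+1)\times(r+1)$ minors of $K$. So (7) applies to both.

Second, by (5), the vector $q\sigma-qK\bar x=qK(e-\bar x)$ is a combination of the columns of $K_{\mathcal A}$ over the field of real Laurent series in $1/z$. Thus $\mu$ is unchanged when $w$ is replaced by $a-q\sigma$. Expanding along that column and using (6) and (7) gives $\chi\mu=O(z^{-2})$. A polynomial with this property is zero.

It follows that $w/q=K_{\mathcal A}\gamma$ for some $\gamma\in\mathbb Q(z)^r$. Let $\hat e$ equal $\gamma$ on $\mathcal A$ and $\bar x$ elsewhere. This proves (i), and it proves the whole lemma if $r=0$.

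For $r\ge1$, choose a set $R$ of $r$ rows with $\det K_{R\mathcal A}=g/\chi\ne0$. By Cramer's rule, $qg\gamma_j$ is $\chi$ times the determinant of $K_{R\mathcal A}$ with column $j$ replaced by $w_R$. As above, this is a polynomial, and its degree is at most $dn+n-1$. The same degree bound holds for $qg$. This proves (ii).

Finally, $K_{R\mathcal A}^{-1}=O(z^{n-1})$, by the cofactor formula and (7). The vector $\hat e-e$ is supported on $\mathcal A$, and
$$K(\hat e-e)=a/q-\sigma=O(z^{-n-1}).$$
Hence $\hat e-e=O(z^{-2})$, which proves (iii). ∎

The vector $\hat e(\zeta)$ is not sparse, because it contains all the regular initial states. The matrix $D$ places these states in different base-$p$ digits, so that they can be decoded one at a time.

**Lemma 5.** *Let $2|\mathcal A|<d$, $\zeta\in p^n\mathbb Z$ and $q(\zeta)\ne0$. Then $\hat e$ has no pole at $\zeta$. Its value is computable in polynomial time from $K(\zeta)$, $s=a(\zeta)/q(\zeta)$, $p$ and the $\alpha_j$.*

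*Proof.* By Lemma 3, $K$ has no pole at $\zeta$, and $K_{\mathcal A}(\zeta)$ has full column rank. Apply Cramer's rule with a minor that does not vanish at $\zeta$. It shows that $\gamma$ has no pole there, and that $\gamma(\zeta)$ is the unique solution of
$$K_{\mathcal A}(\zeta)\,\gamma(\zeta)=s-K(\zeta)\bar x.$$

Let $\xi=D\hat e(\zeta)$. Cramer's rule and Hadamard's inequality give an integer $h\ge n$, polynomially bounded in the size of the data, such that all numerators and denominators in $\xi$ are below $p^h$ in absolute value. Since $0\le\bar x_j<p$, this bound can be computed without knowing $\mathcal A$ or $\bar x$.

Write the $p$-adic expansion
$$\xi=\sum_{\ell\ge-h}\xi^{[\ell]}p^\ell,\qquad \xi^{[\ell]}\in\{0,\dots,p-1\}^n.$$
For a regular agent $j$, we have $\xi_j=x_j^{(0)}p^j$ with $0\le x_j^{(0)}<p$. Hence $\xi^{[\ell]}$ is supported on $\mathcal A\cup\{\ell\}$ if $1\le\ell\le n$, and on $\mathcal A$ otherwise.

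Put $\Phi=K(\zeta)D^{-1}$, so that $\Phi\xi=s$. Suppose that the digits below position $\ell$ are known. By Lemma 3,
$$p^{-\ell}\Big(s-\Phi\sum_{-h\le i<\ell}\xi^{[i]}p^i\Big)\equiv H\xi^{[\ell]}\pmod p.$$
The left side is known, so (F2) yields $\xi^{[\ell]}$.

Do this for $\ell=-h,\dots,3h$. Each $p^h\xi_j$ is then known modulo $p^{4h+1}$. In lowest terms, its numerator and denominator are below $p^{2h}$ in absolute value, and its denominator is coprime to $p$. So (F3) recovers it, and $\hat e(\zeta)=D^{-1}\xi$. ∎

Lemmas 4 and 5 show that one pass of ExactRep returns $x^{(0)}$ and $\Delta^{(0)}$.

### 2.3 Complexity Analysis

One pass consists of rational linear algebra of polynomial dimension, $2T+1$ applications of Lemma 5, and $n$ interpolations. It therefore takes polynomial time. We still have to control the sizes of the numbers when passes are chained, and to treat inexact data.

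Stack the observations up to time $k$ as
$$y=\mathcal O\bar x+\mathcal J_{\mathcal A}\theta. \tag{8}$$
Here $\theta$ lists $x_j^{(0)},\Delta_j^{(0)},\dots,\Delta_j^{(k-1)}$ for $j\in\mathcal A$. The nonzero entries of $\mathcal O$ and $\mathcal J_{\mathcal A}$ are entries of $I,W,\dots,W^k$. Their size is polynomial in $L$ and $k$.

*Proof of Theorem 1(a).* The first pass gives $x^{(0)}$ and $\Delta^{(0)}$, and hence $x^{(1)}$. Suppose that $x^{(l)}$ is known and $l\le k-T$. The sequence $x^{(l+t)}-W^tx^{(l)}$, for $t\ge0$, satisfies (2) with zero initial state and with attack $\Delta^{(l+t)}$. Agent $v$ knows its entries in $B$ for $t\le T$. Another pass therefore gives $\Delta^{(l)}$, and hence $x^{(l+1)}$.

Since $y$ is rational, (8) has a basic solution $\theta'$ of polynomial size, by Cramer's rule. It describes an attack on $\mathcal A$ with the same observations. The procedure is correct for that attack as well, so its outputs are entries of $\bar x$, entries of $\theta'$, or zero. Thus all outputs, and all reconstructed states, obey one polynomial size bound. The $k-T+1$ passes take polynomial time in total. ∎

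*Proof of Theorem 1(b).* Let $\tilde y\in\mathbb Q^N$ stack the readings. Let $y$ be given by (8), with the same initial state and attack signals but without errors. Since $W$ is stochastic, $\|\tilde y-y\|_\infty\le(k+1)\eta$.

Cramer's rule and Hadamard's inequality give a computable integer $\Lambda\le2^{\operatorname{poly}(L,k)}$ such that, for every set $\mathcal A$:

- the left kernel of $\mathcal J_{\mathcal A}$ has a basis of integer row vectors $\beta$ with $\beta\mathcal O$ integral and $\|\beta\|_1\le\Lambda$;
- every real vector $w$ in the range of $\mathcal J_{\mathcal A}$ has a preimage of $\infty$-norm at most $\Lambda\|w\|_\infty$.

Put
$$\varepsilon=\frac{2^{-b}}{2\Lambda},\qquad \eta=\frac{\varepsilon^{N+1}}{(k+1)2^{N^2}}.$$
Apply (F4) to $\tilde y$, obtaining $t$ and $g$. Then $\|ty-g\|_\infty\le2\varepsilon$.

For each basis vector $\beta$, the number
$$\beta(g-ty)=\beta g-t\,\beta\mathcal O\bar x$$
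is an integer of absolute value at most $2\varepsilon\Lambda<1$. It is therefore zero. Hence $g/t-y=\mathcal J_{\mathcal A}\theta''$ for some $\theta''$ with $\|\theta''\|_\infty\le2\varepsilon\Lambda=2^{-b}$.

Thus $g/t$ is an exact rational observation of (2), with the same regular initial states and with attack data $\theta+\theta''$ on $\mathcal A$. Apply part (a) to it. ∎

Define the reputation $c_{vj}^{(k)}$ to be $0$ if the recovered value of $\Delta_j^{(l)}$ is nonzero for some $l\le k-T_v$, and $1$ otherwise. This rates every agent in the network, including those that $v$ cannot see.

**Corollary 1.** *In the setting of Theorem 1(a), $c_{vj}^{(k)}=0$ if and only if $\Delta_j^{(l)}\ne0$ for some $l\le k-T_v$. In the setting of Theorem 1(b), every regular agent has reputation $1$, and every agent with $|\Delta_j^{(l)}|>2^{-b}$ for some $l\le k-T_v$ has reputation $0$.*

*Suppose also that $\mathcal G$ is $(2f+1)$-connected, $|\mathcal A|\le f$, and all initial states lie in $\{0,\dots,Q-1\}$. Then, in either setting, all regular agents obtain the exact unattacked consensus value $x^\infty$, and the exact average, by time $n^2$.*

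*Proof.* The statements on reputations follow directly from Theorem 1. In a $(2f+1)$-connected graph, every observer has $\kappa_v\ge2f+1$ and $T_v\le n^2$. Every regular agent thus learns $x^{(0)}$, after rounding to the nearest integers in case (b). ∎

The construction also works with any $d$ between $1$ and $\kappa_v$, against fewer than $d/2$ attackers. Taking $d=2f+1$ gives the delay $(2f+2)n$.

Next, we show that the freedom to adjust the weights cannot be dropped, unless P = NP.

**Proposition 2.** *Let a strongly connected digraph, an averaging matrix, an observer $v$, an integer $f$ with $2f<\kappa_v$, and rational observations up to time $T_v$ be given. It is NP-hard to decide whether an attack on at most $f$ agents produces these observations from $x^{(0)}=0$. It is also NP-hard to find $\Delta^{(0)}$ for some such attack when one exists.*

*Proof.* We reduce from Exact Cover by 3-Sets, as is customary for sparse recovery. Let $S_1,\dots,S_m$ be triples in a set of $3f$ elements. Create an agent $v$, an agent $u_j$ for each triple, and $f+1$ agents, called copies, for each element. The weights are as follows.

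- A copy of element $i$ gives $u_j$ weight $2/(4m)$ if $i\in S_j$, and weight $1/(4m)$ otherwise. It keeps the remaining weight for itself.
- Each $u_j$ gives weight $1/2$ to itself and to $v$.
- Agent $v$ gives equal weights to itself and all copies.

The digraph is strongly connected, and $\kappa_v=3f(f+1)$. Generate the observations from $x^{(0)}=0$ by injecting $2^{1-k}(f+1)/(4m)$ at every copy, at every step $k\ge1$.

If an exact cover exists, a unit injection at its $f$ agents at step $0$ produces the same observations. Indeed, it adds $2^{1-k}$ to their states at each time $k\ge1$, which supplies every copy with precisely the above input.

Conversely, suppose that an attack on at most $f$ agents produces these observations, and put $\lambda_j=\Delta^{(0)}_{u_j}$. We have $y^{(1)}=0$, and each element has a regular copy. The states of these copies at time $2$ give
$$\sum_j\lambda_j\mathbf 1_{S_j}=\tau\mathbf 1,\qquad \tau=f+1-\sum_j\lambda_j.$$
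Summing the coordinates gives $\sum_j\lambda_j=f\tau$, so $\tau=1$. The at most $f$ triples with $\lambda_j\ne0$ therefore cover all $3f$ elements, and they form an exact cover. ∎

## 3 Illustrative Examples

### 3.1 ExactRep vs. trimming and exhaustive search

Join two cliques of $m\ge3$ agents by a perfect matching. Suppose that one clique starts at $0$ and the other at $1$. A rule that trims even one extreme value on each side never moves, although nobody is attacked.

Here $\kappa_v=m$ for every agent. Theorem 1 therefore identifies any $f=\lfloor(m-1)/2\rfloor$ attackers, almost a quarter of the network, in polynomial time. Exhaustive search faces $\binom{2m}{f}=2^{\Omega(m)}$ candidate sets.

### 3.2 A regular majority in every neighborhood

Join two cliques of at least four agents by only two disjoint edges. With any single attacker, every regular agent has a regular majority among its neighbors, and the regular agents remain connected. This is the graph assumption of [1].

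However, $\kappa_v\le2$ for every agent $v$ that is not an endpoint of the two edges. By Proposition 1, that assumption cannot guarantee recovery of the unattacked average.

### 3.3 Unquantized states and a late attack

Suppose that the initial states are unrestricted, the observations are exact and rational, and the first $n$ steps are free of attacks. The observer solves a linear system to find a rational initial state that explains its first $n$ observations. By the Cayley–Hamilton theorem, this state and the true one give the same unattacked observations at all times.

Subtracting those observations reduces the problem to $x^{(0)}=0$. If $2|\mathcal A|<\kappa_v$, Theorem 1(a) then recovers the attack signals with delay $T_v$.

## 4 Conclusions

For quantized initial states, every averaging matrix is arbitrarily close to one whose attackers can be identified in polynomial time. One matrix works for every agent $v$ and every attack on fewer than $\kappa_v/2$ agents. No deterministic protocol recovers the initial states beyond this threshold. With exact rational observations, the resulting reputations have neither false positives nor false negatives, whatever the attack signals are.

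The result concerns computational complexity, and we do not claim that the decoder is practical. The weights have polynomially many significant bits, and the noise tolerance that we prove is exponentially small. The agents must know a fixed weight matrix, which need not be symmetric. It remains open whether polynomial time is possible when the initial states are unquantized and the attack starts immediately. Inverse-polynomial noise and changing networks are also not covered.
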